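\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{Estimating One Mode of an Additive Tensor Autoregression\\ When the Other Modes Are Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive tensor autoregressive model gives each mode its own transition matrix, so that the modes can be interpreted separately. Existing estimators nevertheless fit all modes at once. We ask whether the $p\times p$ matrix of one mode can be estimated when the other modes act through an arbitrary $n\times n$ matrix, with $n$ possibly far larger than the series length $T$. For stable Gaussian models with any well-conditioned error covariance and $p\le T^{1/5}$, we construct an estimator whose error, modulo an unidentifiable multiple of the identity, is $O(1/\log T)$ for every $n$. This rate is minimax optimal for fixed $p\ge2$ and $n\gtrsim T^5$. Much more is possible if the target is symmetric, the overall transition is a strict contraction with uniformly positive symmetric part, and the rows of the error are independent and identically distributed. A second estimator, which locates the crossing of two spectral densities, then attains $\sqrt{p/(nT)}$ up to logarithmic factors once $T\gtrsim\log n$. In this class, for fixed $p\ge2$ and $n\to\infty$, the minimax error is $e^{-\Theta(T)}$. Dropping the symmetry, the positivity or the condition on the errors raises it to at least order $1/T$.
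\end{abstract}

\section{Introduction}

Time series in economics and transportation are often indexed by several classifications at once, and are short in comparison with their width. Regularized vector autoregressions address the width through sparsity \cite{basu}. Matrix and tensor autoregressions instead write the transition as a product of mode-wise matrices \cite{chen,li}. The additive model replaces this product by a sum. It was studied for matrices by Zhang \cite{zhang} and Ghosh, Roy and Chakraborty \cite{grc}, and for tensors by Ghosh, Chakraborty and Roy \cite{gcr}. Its attraction is that each summand has a meaning of its own. In the taxi application of \cite{gcr}, one matrix describes origins, one destinations and one the hours of the day.

An analyst who cares only about origins must still model destinations and hours. The bounds in \cite{gcr} assume that every mode is low-rank plus sparse, and they are useful only if $T$ is large relative to the dimension of every mode. It is natural to ask whether additivity alone separates one effect from the rest. Let $B$ be the $p\times p$ matrix of interest, and let an unrestricted $n\times n$ matrix $C$ collect all other modes and their interactions. Three difficulties arise.

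\begin{enumerate}[(a)]
\item Joint least squares breaks down. If $pT\le n$, then for every $B$ some $C$ fits the data exactly.

\item Averaging over the other modes does not remove them. Robinson \cite{robinson} and Pesaran and Yang \cite{pesaran} learn about unit-specific autoregressive coefficients from pooled autocovariances, which corresponds to one row and a diagonal $C$. When $C$ is directed, different matrices $B$ can produce the same pooled autocovariances at all lags (see the proof of Theorem \ref{thm:white}).

\item Work on unknown networks addresses other problems. De Paula, Rasul and Souza \cite{depaula} identify the network for a fixed number of units and estimate it by penalization. Boot and Juodis \cite{boot} test for peer effects in short panels without identifying the network. We know of no estimator of $B$ that is valid for unrestricted $C$ when $n\gg T$.
\end{enumerate}

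In this paper we show that additivity is enough, and we determine the price. For stable Gaussian models with well-conditioned errors and fixed $p\ge2$, uniformly consistent estimation of $B$ as $n\to\infty$ is possible exactly when $T\to\infty$, however slowly. The minimax error is of order $1/\log T$ when $n\gtrsim T^5$. The estimator uses fourth moments and the identity $e^{s(B\otimes I+I\otimes C)}=e^{sB}\otimes e^{sC}$ for complex $s$. We then give conditions, stated in Assumption \ref{ass2}, under which $C$ is still an unstructured directed matrix but the error falls geometrically in $T$.

Several tools are borrowed. Traces of products of large covariance matrices are estimated from cross-products of separate observations, as in \cite{czz,kong}. The last step of our first estimator is multivariate linear prediction \cite{wiener}. The lower bounds combine rotation invariance, used for incidental parameters in \cite{chamberlain}, with moment matching \cite{lepski} and with Stein's method for Gram matrices \cite{lnp,nz}.

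Section \ref{model} sets out the model and the two estimators. Section \ref{theo} states the upper and lower bounds, and Section \ref{disc} lists what remains open. All proofs are in the Appendix.

\section{Additive Tensor Autoregressive Model with Unrestricted Modes}
\label{model}

Let $Y_t$ be the mode-1 matricization of a $d_1\times d_2\times d_3$ tensor, and put $p=d_1$, $n=d_2d_3$. The model of \cite{gcr}, with mode-wise matrices $B_1,B_2,B_3$, reads
\begin{equation}\label{eq:model}
Y_t=BY_{t-1}+Y_{t-1}C^\top+E_t,
\end{equation}
where $B=B_1$ and $C=B_3\otimes I+I\otimes B_2$. We keep \eqref{eq:model} and let $C$ be any real $n\times n$ matrix. This also covers tensors of any order. We observe $Y_0,\dots,Y_T$.

The pairs $(B,C)$ and $(B+cI,C-cI)$ define the same process, so we normalize $\tr B=0$. The target thus consists of all cross effects between rows and all differences between their own-lag effects.

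Stacking the rows of $Y_t$ into $y_t\in\mathbb R^{pn}$ gives
\[
y_t=Ay_{t-1}+e_t,\qquad A=B\otimes I_n+I_p\otimes C,\qquad \Sigma=\Cov(e_t).
\]
The autocovariances are $\Gamma_h=\E y_{t+h}y_t^\top=A^h\Gamma_0$ for $h\ge0$, and $\Gamma_{-h}=\Gamma_h^\top$. For a $pn\times pn$ matrix $X$ with $n\times n$ blocks $X^{ij}$, let $\T(X)$ be the $p\times p$ matrix with entries $n^{-1}\tr X^{ij}$. The map $\T$ preserves the positive semidefinite order $\preceq$ and does not increase the spectral norm. We call $\T(\Gamma_h)=n^{-1}\E Y_{t+h}Y_t^\top$ the pooled autocovariances.

\subsection{Estimation of the parameters}

Although $\Gamma_h$ is too large to estimate, the matrices $M_{hk}=\T(\Gamma_h\Gamma_k^\top)$ are not. Their exponential generating function is
\[
M(s)=\sum_{h,k\ge0}M_{hk}\frac{s^h\bar s^k}{h!\,k!}=\T\big(e^{sA}\Gamma_0^2e^{\bar sA^\top}\big),\qquad s\in\mathbb C .
\]
Put $\kappa(s)=n^{-1}\|e^{sC}\|_F^2$. Since $e^{sA}=e^{sB}\otimes e^{sC}$,
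\begin{equation}\label{eq:sandwich}
\lambda_{\min}(\Gamma_0)^2\,\kappa(s)\,e^{sB}e^{\bar sB^\top}\preceq M(s)\preceq\lambda_{\max}(\Gamma_0)^2\,\kappa(s)\,e^{sB}e^{\bar sB^\top}.
\end{equation}
The nuisance parameters therefore enter only through a scalar and a distortion that is bounded uniformly in $s$. If models with targets $B$ and $B'$ share the same $M$, then $e^{-sB'}e^{sB}$ has determinant one and a bounded condition number on $\mathbb C$. Liouville's theorem gives $B=B'$. Algorithm \ref{alg1} is a finite-sample form of this argument.

\begin{algorithm}[H]
\caption{General estimator}\label{alg1}
\textbf{Input:} $Y_0,\dots,Y_T$, a radius $R>0$ and a degree $m\le\ell:=\lfloor T/8\rfloor$.
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item For $0\le h,k\le m$ and $0\le t<\ell$, compute
\[
W_t(h,k)=\frac{Y_{t+h}Y_{t+2\ell+k}^\top-Y_{t+4\ell+h}Y_{t+6\ell+k}^\top}{\sqrt{2n}},\qquad
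\hat M_{hk}=\frac1\ell\sum_{t=0}^{\ell-1}\tr\big(W_t(0,0)\big)W_t(h,k).
\]
\item Let $\hat M(s)$ be the Hermitian part of $\sum_{h,k\le m}\hat M_{hk}s^h\bar s^k/(h!k!)$. Return $0$ unless it is positive definite on $|s|=R$. Put $N(s)=\hat M(s)/(\det\hat M(s))^{1/p}$.
\item Among $p\times p$ matrix polynomials $P$ of degree at most $m$ with $P(0)=I$, minimize the average of $\tr\big(P(s)N(s)P(s)^*\big)$ over $|s|=R$.
\end{enumerate}
\textbf{Output:} $\hat B$, the traceless part of $-\re P'(0)$.
\end{algorithm}

The difference in Step 1 centers $W_t$ exactly, which makes the bias independent of $n$. Step 3 amounts to solving a block Toeplitz linear system.

The second estimator is meant for symmetric $B$. We will see that the pooled spectral densities along two eigenvectors of $B$, one of them reflected about $\pi/2$, cross exactly once. The crossing frequency determines the difference of the eigenvalues and does not depend on $C$.

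\begin{algorithm}[H]
\caption{Crossing estimator}\label{alg2}
\textbf{Input:} $Y_0,\dots,Y_T$ and a lag $1\le m\le T/2$.
\begin{enumerate}[label=Step \arabic*:,leftmargin=*]
\item Put $\hat G_h=\frac1{n(T+1-h)}\sum_{t=0}^{T-h}Y_{t+h}Y_t^\top$ and $\hat f(\theta)=\hat G_0+\sum_{h=1}^m(\hat G_h+\hat G_h^\top)\cos h\theta$.
\item Compute orthonormal eigenvectors $u_1,\dots,u_p$ of $\hat f(0)$.
\item For each $i$, let $\hat\theta_i$ minimize $|u_i^\top\hat f(\theta)u_i-u_1^\top\hat f(\pi-\theta)u_1|$ over $[0,\pi]$.
\end{enumerate}
\textbf{Output:} $\hat B$, the traceless part of $\sum_i2\cos(\hat\theta_i)\,u_iu_i^\top$.
\end{algorithm}

\section{Theoretical Results}
\label{theo}

We measure the estimation error by the spectral norm $\|\hat B-B\|$. Lemma \ref{lem:det} bounds it deterministically, Theorem \ref{thm:upper} treats Gaussian errors, and Theorem \ref{thm:lower} gives the matching lower bound. Section \ref{sec:fast} then considers the crossing estimator.

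\medskip\noindent\textbf{Additional notation:} We fix $K\ge2$, $\rho\in[9/10,1)$ and $\gamma\in(0,1/4]$. These ranges lose nothing in the upper bounds, and they leave room for the examples in the lower bounds. The constants $c_1,c_2,\dots$ and those hidden in $\lesssim$ are positive and depend only on $K,\rho,\gamma$. In lower bounds they may also depend on $p$.

\medskip\noindent\textbf{Stability assumption:} This is the only condition in the general result. It imposes no rank, sparsity or symmetry on $B$ or $C$. It allows any well-conditioned error covariance, including well-conditioned Kronecker sums as in \cite{gcr}.

\begin{assumption}\label{ass1}
The errors $e_t$ are i.i.d.\ $N(0,\Sigma)$ with $K^{-1}I\preceq\Sigma\preceq KI$, the process is stationary, and $\|A^h\|\le K\rho^h$ for all $h\ge0$.
\end{assumption}

\begin{lem}\label{lem:det}
Suppose that Assumption \ref{ass1} holds, that $m\ge9KR$, and that $\frac12M(s)\preceq\hat M(s)\preceq2M(s)$ on $|s|=R$. Then Algorithm \ref{alg1} satisfies $\|\hat B-B\|\lesssim1/R$.
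\end{lem}

Only a constant relative accuracy is required of $\hat M$. Errors in the coefficients are magnified exponentially in $R$, which limits $R$ to order $\log T$.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{ass1} holds, $T\ge c_1$ and $p\le T^{1/5}$. Run Algorithm \ref{alg1} with $m=\lceil\log T\rceil$ and $R=(\log T)/(100K)$. Then, for every $n\ge1$,
\[
\|\hat B-B\|\le\frac{c_2}{\log T}
\]
with probability at least $1-c_3T^{-1/20}$.
\end{thm}

The bound does not involve $n$. It holds even when the $n^2$ entries of $C$ outnumber the observations by an arbitrarily large factor. The logarithm cannot be improved.

\begin{thm}\label{thm:lower}
Fix $p\ge2$, and let $T\ge2$ and $n\ge c_4T^5$. For every estimator there is a model satisfying Assumption \ref{ass1} in which
\[
\|\hat B-B\|\ge\frac{c_5}{\log T}
\]
with probability at least $1/3$. The model can be chosen with diagonal $B$, normal $C$, independent rows, $\|A\|\le1/2$ and $A+A^\top\succeq I/4$.
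\end{thm}

The two bounds have a common explanation. For $n\gtrsim T^5$ and a randomly rotated $C$, the data reveal essentially only the pooled autocovariances and traces of products of two autocovariances. The latter are seen with an accuracy that is polynomial in $T$ and does not improve with $n$. A change of size $\delta$ in $B$ can be hidden from the former exactly, and from the latter up to $e^{-c/\delta}$.

\subsection{Estimation error bound under positive persistence}
\label{sec:fast}

\noindent\textbf{Persistence assumption:} The next assumption still allows $C$ to be dense and directed. Part (ii) holds, for example, if $A=aI+A_0$ with $a-\|A_0\|\ge\gamma/2$, so that a common positive own-lag effect dominates the rest.

\begin{assumption}\label{ass2}
We have $\|A\|\le\rho$, and {\rm(i)} $B=B^\top$; {\rm(ii)} $A+A^\top\succeq\gamma I$; {\rm(iii)} $\Sigma=I_p\otimes\Omega$ for some unknown $\Omega$.
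\end{assumption}

\begin{thm}\label{thm:fast}
Consider the models satisfying Assumptions \ref{ass1} and \ref{ass2}.
\begin{enumerate}[(a)]
\item For $1\le m\le T/2$ and $x\ge1$, Algorithm \ref{alg2} satisfies, with probability at least $1-e^{-x}$,
\[
\|\hat B-B\|\lesssim\rho^m+\sqrt{\frac{m(p+\log m+x)}{nT}} .
\]
\item For fixed $p\ge2$, $T\ge2$ and $n\ge c_4T^5$, every estimator has $\|\hat B-B\|\ge e^{-c_6T}$ with probability at least $1/3$ in one of these models.
\end{enumerate}
\end{thm}

If $T$ exceeds a suitable multiple of $\log n$, we can take $m$ of order $\log(nT)$. The bound in (a) is then $\sqrt{p/(nT)}$ up to logarithmic factors, the usual rate for a $p$-dimensional autoregression with $nT$ observations. By (b), no polynomial rate in $n$ is possible with $T=o(\log n)$. As $n\to\infty$ with $p$ and $T$ fixed, the minimax error lies between $e^{-c_6T}$ and a multiple of $\rho^{T/2}$.

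Theorem \ref{thm:lower} shows that the geometric rate fails without (iii). It also fails without (i) or without (ii), even for white errors.

\begin{thm}\label{thm:white}
Fix $p\ge2$, and let $T\ge2$ and $n\ge c_4T^5$. Consider the models satisfying Assumption \ref{ass1} with $\|A\|\le\rho$ and $\Sigma=\sigma^2I$, where $\sigma$ is unknown. In the subclass where {\rm(i)} holds, and also in the subclass where {\rm(ii)} holds, every estimator has $\|\hat B-B\|\ge c_7/T$ with probability at least $1/3$ in some model.
\end{thm}

\section{Discussion}
\label{disc}

The separation of modes that motivates the additive model survives when all but one of them are left unmodeled. What is lost in general is the benefit of a wide array, since the optimal rate depends on $T$ alone. Assumption \ref{ass2} restores that benefit after logarithmically many periods.

Our results leave three gaps. First, the sharp lower bound uses the freedom of an arbitrary error covariance. For white or Kronecker-sum errors and general $B$, we show only that the large-$n$ minimax error lies between orders $1/T$ and $1/\log T$. Second, we do not describe the transition between $n\gtrsim T^5$ and the regime where the whole autoregression can be fitted. The exponents $5$ and $1/5$ have not been optimized. Third, we report no numerical experiments. With its stated tuning, Algorithm \ref{alg1} establishes what is possible and is not intended for series of ordinary length.

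\appendix
\section{Proof of the theoretical results}

Assumption \ref{ass1} gives $\Gamma_0\succeq K^{-1}I$ and $\|\Gamma_h\|\lesssim\rho^{|h|}$. Since $B$ is the traceless part of $\T(A)$, it also gives $\|B\|\le2K$. The spectral density $(e^{i\theta}-A)^{-1}\Sigma(e^{i\theta}-A)^{-*}$ has eigenvalues between $K^{-1}(1+K)^{-2}$ and $K^3(1-\rho)^{-2}$. Hence so does the covariance matrix of $(y_0,\dots,y_T)$.

\subsection{Proof of the general error bound}

\begin{proof}[Proof of Lemma \ref{lem:det}]
We have $\det(e^{sB}e^{\bar sB^\top})=1$. By \eqref{eq:sandwich} and the hypothesis, $(\det\hat M(s))^{1/p}$ is within constant factors of $\kappa(s)$. Thus, for a constant $c$,
\begin{equation}\label{eq:N}
c^{-1}e^{sB}e^{\bar sB^\top}\preceq N(s)\preceq c\,e^{sB}e^{\bar sB^\top},\qquad|s|=R .
\end{equation}
Write $\langle\cdot\rangle$ for the average over this circle. The minimizer $P$ satisfies $\langle PN\bar s^k\rangle=0$ for $1\le k\le m$. So for every competitor $P_0$,
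\[
\langle P_0NP_0^*\rangle=\langle PNP^*\rangle+\langle(P_0-P)N(P_0-P)^*\rangle\succeq\langle PNP^*\rangle .
\]
Let $P_0$ be the Taylor polynomial of $e^{-sB}$ of degree $m$. Using $\sum_{h>m}x^h/h!\le2^{-m}e^{2x}$, we get $\|P_0e^{sB}-I\|\le2^{-m}e^{6KR}\le1$ on the circle. By \eqref{eq:N}, the entire function $F(s)=P(s)e^{sB}=\sum_kF_ks^k$ satisfies
\[
\sum_kR^{2k}F_kF_k^*=\langle FF^*\rangle\preceq4c^2I .
\]
As $F_1=P'(0)+B$, we obtain $\|P'(0)+B\|\le2c/R$. Taking real and traceless parts at most doubles this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By stationarity, $W_t(h,k)$ is the difference of two centered products. Wick's formula gives
\[
n^{-1}\Cov\big(\tr Y_aY_b^\top,\ Y_cY_d^\top\big)=\T(\Gamma_{c-a}\Gamma_{d-b}^\top)+\T(\Gamma_{c-b}\Gamma_{d-a}^\top).
\]
Hence $\E\hat M_{hk}$ is a sum of eight terms. Two equal $M_{hk}/2$, and the other six contain a lag of size at least $2\ell-m\ge\ell$. So $\|\E\hat M_{hk}-M_{hk}\|\lesssim\rho^\ell$.

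Fix an entry $(i,j)$ and put $Z_t=\tr(W_t(0,0))W_t(h,k)_{ij}$. Expand $\Cov(Z_t,Z_u)$ by Wick's formula. The four quadratic forms are centered, so each of the boundedly many terms consists of two cycles of length $2$ or one cycle of length $4$. A cycle of length $r$ contributes $(2n)^{-r/2}$ times the trace of a product of $r$ autocovariances and $r$ matrices $X\otimes I_n$ with $\|X\|\le1$. It is therefore at most $pn^{1-r/2}\le p$ times the product of the norms of these autocovariances.

Each term contains an autocovariance that joins a time used by $Z_t$ to a time used by $Z_u$. Since $|t-u|<\ell$, its lag has size at least $|t-u|-m$. Thus $|\Cov(Z_t,Z_u)|\lesssim p^2\rho^{(|t-u|-m)_+}$. Summing over times and entries gives
\[
\E\|\hat M_{hk}-M_{hk}\|_F^2\lesssim p^4m/T\le mT^{-1/5}.
\]
By Chebyshev's inequality, $\max_{h,k\le m}\|\hat M_{hk}-M_{hk}\|\le T^{-1/20}$ except with probability $O(m^3T^{-1/10})=O(T^{-1/20})$. On this event, for $|s|=R$,
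\[
\|\hat M(s)-M(s)\|\lesssim e^{2R}T^{-1/20}+e^{3R}2^{-m},\qquad M(s)\succeq K^{-2}e^{-2KR}I .
\]
Since $(2+2K)R\le0.03\log T$, the ratio of the first bound to the second is $O(T^{-1/50})$. For large $T$, Lemma \ref{lem:det} applies.
\end{proof}

\subsection{Proof of the error bound under positive persistence}

\begin{proof}[Proof of Theorem \ref{thm:fast}(a)]
Let $\mathcal J=[\lambda_{\min}(B),\lambda_{\max}(B)]$. By convexity, $\|\lambda+C\|\le\rho$ and $2\lambda+C+C^\top\succeq\gamma I$ for all $\lambda\in\mathcal J$. Define
\[
Q(\theta,\lambda)=(e^{i\theta}-\lambda-C)(e^{i\theta}-\lambda-C)^*,\qquad\phi(\theta,\lambda)=n^{-1}\tr\big(\Omega\,Q(\theta,\lambda)^{-1}\big).
\]
Then $(1-\rho)^2I\preceq Q\preceq4I$, and $\phi$ has uniformly bounded derivatives of any fixed order in $\lambda$. In an eigenbasis of $B$ the rows of $Y_t$ are independent autoregressions with transitions $\lambda+C$. Therefore
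\[
f(\theta):=\T(\Gamma_0)+2\sum_{h\ge1}\T(\Gamma_h)\cos h\theta=\phi(\theta,B).
\]

\emph{The crossing.} For $\lambda,\lambda'\in\mathcal J$, put $Q_1=Q(\theta,\lambda)$ and $Q_0=Q(\pi-\theta,\lambda')$. The points $e^{i\theta}$ and $e^{i(\pi-\theta)}$ have the same imaginary part, so
\[
Q_0-Q_1=(2\cos\theta-\lambda+\lambda')H,\qquad H=\lambda+\lambda'+C+C^\top,\qquad\gamma I\preceq H\preceq2I .
\]
With $Q_v=vQ_1+(1-v)Q_0$, this yields
\begin{equation}\label{eq:cross}
\phi(\theta,\lambda)-\phi(\pi-\theta,\lambda')=(2\cos\theta-\lambda+\lambda')\int_0^1n^{-1}\tr\big(\Omega Q_v^{-1}HQ_v^{-1}\big)\,dv .
\end{equation}
The integral is at least $\gamma/(16K)$. Since $|\lambda-\lambda'|\le2\rho<2$, the left side has exactly one zero in $[0,\pi]$. Similarly $-\partial_\lambda Q(0,\lambda)=2-2\lambda-C-C^\top\succeq2(1-\rho)I$, so $\partial_\lambda\phi(0,\lambda)\gtrsim1$.

\emph{Perturbation.} Let $\eta=\sup_\theta\|\hat f(\theta)-f(\theta)\|$. Extend the inverse of $\phi(0,\cdot)$ on $\mathcal J$ to a function $g$ on $\mathbb R$ whose support and $C^2$ norm are bounded by constants. Write $g(x)=\int\tilde g(t)e^{itx}dt$. Then $\int|t\tilde g(t)|dt\lesssim1$ by Plancherel's identity. Since $\|e^{itX}-e^{itX'}\|\le|t|\|X-X'\|$ for symmetric matrices, and $g(f(0))=B$, we get $\|g(\hat f(0))-B\|\lesssim\eta$. Let $\lambda_i$ be the point of $\mathcal J$ nearest to $u_i^\top g(\hat f(0))u_i$. Then
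\begin{equation}\label{eq:approx}
\Big\|B-\sum_i\lambda_iu_iu_i^\top\Big\|\lesssim\eta .
\end{equation}
In particular $|(B-\lambda_i)u_i|\lesssim\eta$. Expanding $u_i$ in eigenvectors of $B$ gives $|u_i^\top\hat f(\theta)u_i-\phi(\theta,\lambda_i)|\lesssim\eta$ for all $\theta$. The criterion of Step 3 is thus $O(\eta)$ at the zero of \eqref{eq:cross} for the pair $(\lambda_i,\lambda_1)$, and hence also at $\hat\theta_i$. Now \eqref{eq:cross} gives $|2\cos\hat\theta_i-\lambda_i+\lambda_1|\lesssim\eta$. Together with \eqref{eq:approx}, this proves $\|\hat B-B\|\lesssim\eta$.

\emph{Concentration.} We have $\|\E\hat f(\theta)-f(\theta)\|\lesssim\rho^m$. For a unit vector $u$, the variable $u^\top\hat f(\theta)u$ is a quadratic form in the data whose matrix $D$ satisfies $\|D\|_F^2+\|D\|\lesssim m/(nT)$. The Hanson--Wright inequality \cite{rv} bounds its deviation from the mean by a multiple of $\|D\|_F\sqrt z+\|D\|z$, with probability $1-2e^{-z}$. Take a union bound over a $\frac14$-net of at most $9^p$ vectors and a grid of $O(m)$ frequencies. The grid suffices by Bernstein's inequality for trigonometric polynomials. Choosing $z$ of order $p+\log m+x$ proves the claim when $mz\le nT$. Otherwise the claim holds because $\hat B$ and $B$ are bounded.
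\end{proof}

\subsection{Comparison of two models}

From now on $p$ is fixed. We allow $\tr B\ne0$, the target being the traceless part of $B$. For a model satisfying Assumption \ref{ass1}, define the vectors
\[
\mu=\big(n^{-1}\tr\Gamma_h^{ij}\big),\qquad\nu=\big(n^{-1}\tr(\Gamma_h^{ij}\Gamma_{k}^{i'j'})\big),
\]
indexed by all row indices and all $|h|,|k|\le T$. Their Euclidean norms are $O(1)$. For orthogonal $U$, the process $Y_tU$ follows \eqref{eq:model} with the same $B$ and with $C$ and $\Sigma$ conjugated. All classes of models in our theorems are invariant under this operation.

\begin{lem}\label{lem:tv}
Let $\mathbb P$ be the law of $(Y_0U,\dots,Y_TU)$, where $U$ is an independent Haar orthogonal matrix. For two models satisfying Assumption \ref{ass1} with $n\ge d:=p(T+1)$,
\[
\mathrm{TV}(\mathbb P,\mathbb P')\lesssim\sqrt{nT}\,|\mu-\mu'|+T|\nu-\nu'|+T^2/\sqrt n .
\]
\end{lem}

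\begin{proof}
Stack the data into a $d\times n$ matrix. Its covariance is at least $2c_0I$, where $2c_0=K^{-1}(1+K)^{-2}$. So it has the law of $X+\sqrt{c_0}Z$, where $Z$ is standard Gaussian and $X$ is an independent Gaussian matrix whose covariance $\Lambda$ has eigenvalues between $c_0$ and a constant. Put $S=XX^\top$. Then $\mathbb P$ is the law of $S^{1/2}H+\sqrt{c_0}Z$, where $H$ is independent and uniform among $d\times n$ matrices with orthonormal rows.

Take any coupling of $S$ and $S'$, and use the same $H$. Given $(S,S',H)$, the total variation distance is at most a multiple of
\[
\|S^{1/2}-S'^{1/2}\|_F\le\|S-S'\|_F\,\lambda_{\min}(S)^{-1/2}.
\]
Since $\E S\succeq c_0nI$ and $\E\|S-\E S\|_F^2\lesssim d^2n$, we have $\lambda_{\min}(S)\ge c_0n/2$ except with probability $O(d^2/n)$. Hence
\begin{equation}\label{eq:w}
\mathrm{TV}(\mathbb P,\mathbb P')\lesssim d^2/n+\mathsf W_2\big(S/\sqrt n,\ S'/\sqrt n\big),
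\end{equation}
where $\mathsf W_2$ is the Wasserstein distance for the Frobenius norm.

Let $V$ be the covariance of $F=(S-\E S)/\sqrt n$ on the space of symmetric matrices. The variance of $\tr(DF)$ is $2n^{-1}\|\Lambda^{1/2}(D\otimes I_n)\Lambda^{1/2}\|_F^2$, so the eigenvalues of $V$ are bounded above and below. The $O(d^2)$ coordinates of $\tilde F=V^{-1/2}F$ have the form $g^\top D_ag-\tr D_a$, with $g$ standard Gaussian and $D_a$ symmetric, $\|D_a\|_F\lesssim1$ and $\|D_a\|\lesssim n^{-1/2}$. Gaussian integration by parts gives
\[
\E\tilde F_a\varphi(\tilde F)=\sum_b\E\,\tau_{ab}\,\partial_b\varphi(\tilde F),\qquad\tau_{ab}=\E[2g^\top D_aD_bg\mid\tilde F],
\]
for smooth test functions $\varphi$. For such a Stein kernel $\tau$, \cite[Proposition 3.1]{lnp} states that $\mathsf W_2(\tilde F,N(0,I))^2\le\E\|\tau-I\|_F^2$. Here $\E\tau=I$ and each entry has variance $O(1/n)$. So $\mathsf W_2(F,N(0,V))\lesssim d^2/\sqrt n$, and likewise for $F'$.

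Next, $\mathsf W_2(N(0,V),N(0,V'))\le\|V^{1/2}-V'^{1/2}\|_F\lesssim\|V-V'\|_F$. In terms of the $n\times n$ blocks of $\Lambda$,
\[
\Cov(F_{ab},F_{a'b'})=n^{-1}\tr(\Lambda_{aa'}\Lambda_{b'b}+\Lambda_{ab'}\Lambda_{a'b}).
\]
Each block is some $\Gamma_h^{ij}$, less $c_0I$ on the diagonal, and each lag occurs at most $T+1$ times. Thus $\|V-V'\|_F\lesssim T(|\nu-\nu'|+|\mu-\mu'|)$ and $\|\E S-\E S'\|_F\lesssim n\sqrt T|\mu-\mu'|$. The triangle inequality in \eqref{eq:w} finishes the proof.
\end{proof}

A \emph{block} for $B$ is a pair $(C,\Sigma)$ with at most four columns that satisfies Assumption \ref{ass1} together with $B$. Direct sums of blocks are models, and their $\mu$ and $\nu$ are the averages over the blocks, weighted by size.

\begin{lem}\label{lem:two}
Take a random block of fixed size for $B$, and another for $B'$. Suppose that
\[
\E\mu=\E\mu',\qquad|\E\nu-\E\nu'|\le c_8/T,
\]
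for a sufficiently small constant $c_8$. Let $\Delta$ be the distance between the traceless parts of $B$ and $B'$, and let $n\ge c_4T^5$. Then every estimator errs by at least $\Delta/2$, with probability at least $1/3$, in some rotated direct sum of realizations of one of the random blocks, padded by at most three prescribed one-column blocks.
\end{lem}

\begin{proof}
The vector $(\mu,\nu)$ has $O(T^2)$ coordinates. By Carath\'eodory's theorem, its mean is a convex combination of its values at $O(T^2)$ realizations. Rounding the weights and padding gives an $n$-column model whose $(\mu,\nu)$ is within $O(T^2/n)$ of that mean. Do the same for $B'$. Lemma \ref{lem:tv} gives $\mathrm{TV}\lesssim c_8+T^{5/2}/\sqrt n$, which is at most $1/3$ for suitable $c_8$ and $c_4$. The two error probabilities then sum to at least $2/3$. One of them is at least $1/3$, and remains so for some value of $U$.
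\end{proof}

We specify blocks by complex matrices, identifying $\mathbb C^r$ with $\mathbb R^{2r}$. Adjoints become transposes, and the normalized real trace is the real part of the normalized complex trace. For padding we use $C=1/4$, $\Sigma=I$ in the next two proofs, and $C=0$, $\Sigma=\sigma^2I$ in the last.

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $v$ be a small absolute constant, and let $\epsilon$ be a much smaller one. Let $\sigma$ be small, and let $\delta\in\{0,\epsilon\sigma^2\}$. We build a random block for each value of $\delta$.

\emph{Construction.} Let $\zeta,\zeta'$ be independent complex variables with density proportional to $e^{-|\zeta|^2/\sigma^2}$ on $|\zeta|\le1/8$. Put $C=\frac14I+\diag(\zeta,\zeta')$ and $B=\diag(\lambda_1,\lambda_2)=\diag(0,\delta)$. The rows are independent. Row $i$ has transition $A_i=\lambda_i+C$ and stationary covariance
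\[
\xi_i=\begin{pmatrix}x_i&b_i\\ \bar b_i&x_i'\end{pmatrix},
\]
so its error covariance is $\xi_i-A_i\xi_iA_i^*$. If $p>2$, the remaining rows use $A_1$ and $\xi_1$. They create no new values of $\mu$ or $\nu$. Define
\[
\omega(\zeta)=e^{-\delta\zeta/\sigma^2},\qquad w(\zeta)=e^{-\delta^2/\sigma^2}|\omega(\zeta)|^2,\qquad q(\zeta)=\sum_{j\ge0}\frac{(-\delta\bar\zeta)^j}{\E|\zeta|^{2j}} .
\]
On the disc all three are $1+O(\epsilon)$. For $q$ this follows from $\E|\zeta|^{2j}\ge(\E|\zeta|^2)^j\ge(\sigma^2/2)^j$. Put
\[
\alpha(\zeta)=\begin{pmatrix}1+v&1\\1&(1+v)w(\zeta)\end{pmatrix},\qquad
\beta(\zeta,\zeta')=\begin{pmatrix}v&\omega(\zeta)\overline{\omega(\zeta')}-1\\ \overline{\omega(\zeta)}\omega(\zeta')-1&v\,w(\zeta)w(\zeta')\end{pmatrix}.
\]
Given $(\zeta,\zeta')$, we require that the real vector $x=(x_1,x_2)$ have mean $(1,2\re q(\zeta)-1)$ and second moment matrix $\alpha(\zeta)$. We require the same of $x'$ with $\zeta'$ in place of $\zeta$, and also $\E b_i\bar b_j=\beta_{ij}(\zeta,\zeta')$.

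The required covariance matrices of $x$ and $x'$, and the matrix $\beta$, are all $vI+O(\epsilon)$, hence positive definite. We realize them by applying their square roots to vectors of random signs. Then $\|\xi_i-I\|\le1/8$ and $\|A_i\|\le1/2$. So the error covariances lie between $I/2$ and $2I$, and the block has all the properties stated in the theorem.

\emph{First moments.} Rotation invariance gives $\E g(\zeta)q(\zeta)=g(-\delta)$ and $\E g(\zeta)\overline{q(\zeta)}=\E g(\zeta)=g(0)$ for every polynomial $g$. Hence $\E g(\zeta+\lambda_i)x_i=g(0)$ for both rows. Taking $g(u)=(\frac14+u)^h$ shows that $\E\mu$ does not depend on $\delta$.

\emph{Second moments.} Let $g(u)=(\frac14+u)^h$ and $\tilde g(u)=(\frac14+u)^k$ with $h,k\ge0$. By cyclicity and conjugation, the nonzero entries of $\E\nu$ are the real parts of $\frac12\E\tr(A_i^h\xi_iA_j^k\xi_j)$ and $\frac12\E\tr(A_i^h\xi_i\xi_jA_j^{*k})$ for $i\le j$. Since $\beta_{ij}(\zeta',\zeta)=\overline{\beta_{ij}(\zeta,\zeta')}$, these two quantities equal
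\begin{align*}
\nu^+_{ij}&=\E\,g(\zeta+\lambda_i)\big[\tilde g(\zeta+\lambda_j)\alpha_{ij}(\zeta)+\tilde g(\zeta'+\lambda_j)\beta_{ij}(\zeta,\zeta')\big],\\
\nu^-_{ij}&=\E\,g(\zeta+\lambda_i)\overline{\tilde g(\zeta+\lambda_j)}\,\big[\alpha_{ij}(\zeta)+\beta_{ij}(\zeta,\zeta')\big].
\end{align*}
We first evaluate these integrals under the untruncated Gaussian law, with expectation $\E_0$. The case $ij=11$ does not involve $\delta$. The weight $w$ shifts the Gaussian law by $-\delta$, so the case $ij=22$ does not depend on $\delta$ either. For $ij=12$, the formula $\E_0e^{s\zeta+t\bar\zeta}=e^{\sigma^2st}$ gives
\[
\E_0\,g(\zeta)\omega(\zeta)=g(0),\quad
\E_0\,\tilde g(\zeta+\delta)\overline{\omega(\zeta)}=\tilde g(0),\quad
\E_0\,g(\zeta)\overline{\tilde g(\zeta+\delta)}\,\omega(\zeta)=\E_0\,g(\zeta)\overline{\tilde g(\zeta)} .
\]
Consequently
\[
\nu^+_{12}=g(0)\tilde g(\delta)+g(0)\tilde g(0)-g(0)\tilde g(\delta)=g(0)\tilde g(0),\qquad\nu^-_{12}=\E_0\,g(\zeta)\overline{\tilde g(\zeta)} .
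\]
So under $\E_0$ none of the integrals depends on $\delta$.

\emph{Truncation.} Let $J=1/(16\sigma^2)$ and $z=\max(|\zeta|,|\zeta'|)$. The integrands are $O(e^{(h+k+1)z})$ everywhere and $O(2^{-h-k})$ on $\{z\le1/8\}$. If $h+k+1\le J$, then $(h+k+1)z\le z^2/(2\sigma^2)$ on $\{z>1/8\}$. Also
\[
\E_0\big[e^{z^2/(2\sigma^2)};\,z>1/8\big]\le4e^{-J/8}.
\]
Truncation and renormalization thus change these integrals by $O(e^{-J/8})$. For $h+k+1>J$ we use the bound $O(2^{-h-k})$ on the truncated integrals. Altogether $|\E\nu-\E\nu'|\lesssim e^{-J/10}$.

Take $J$ to be a large multiple of $\log T$. Lemma \ref{lem:two} then applies with $\Delta\ge\epsilon\sigma^2/2\gtrsim1/\log T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}(b)]
Let $B=\diag(b,0,\dots,0)$ with $b$ near $1/4$. Let $C=\zeta$ be uniform on the square $\frac14\le\re\zeta\le\frac12$, $|\operatorname{Im}\zeta|\le\frac18$, and let $\Omega=\Omega(\zeta)\in[\frac12,2]$ be a scalar. These blocks satisfy both assumptions. The vector $\E\mu$ is determined by $\E\,\Omega(\zeta)\psi_b(\zeta)$, where $\psi_b$ has the coordinates
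\[
\frac{\re\zeta^h}{1-|\zeta|^2},\qquad\frac{\re(\zeta+b)^h}{1-|\zeta+b|^2},\qquad0\le h\le T .
\]
Put $\psi=\psi_{1/4}$ and $G=\E\psi\psi^\top$. We claim that $\lambda_{\min}(G)\ge e^{-O(T)}$.

For a unit vector $a=(a_1,a_2)$, multiply $a^\top\psi$ by the two denominators, which lie in $(0,1]$ on the square. The result is a polynomial $P$ of degree at most $T+2$ in $(\re\zeta,\operatorname{Im}\zeta)$. Expanding in Legendre polynomials on the square gives
\[
\sup_{|\zeta|\le2}|P|\le e^{O(T)}(\E P^2)^{1/2}\le e^{O(T)}(a^\top Ga)^{1/2}.
\]
At $\zeta=e^{i\theta}$ we have $P=-\frac14(\frac14+2\cos\theta)\sum_ha_{1h}\cos h\theta$. This is a polynomial in $\cos\theta$ of degree at most $T+1$ that vanishes at $-1/8$. Markov's inequality for its derivative and the mean value theorem give $|\sum_ha_{1h}\cos h\theta|\lesssim T^2\sup|P|$. Hence $|a_1|\lesssim T^2\sup|P|$. The circle $\zeta=e^{i\theta}-\frac14$ gives the same bound for $a_2$, and the claim follows.

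Now compare $b=\frac14+\delta$, $\Omega=1$ with
\[
b=\tfrac14,\qquad\Omega(\zeta)=1+\psi(\zeta)^\top G^{-1}\E(\psi_{1/4+\delta}-\psi).
\]
The two random blocks have the same $\E\mu$. The coordinates of $\psi_b$ and $\partial_b\psi_b$ decay geometrically, so $\sup|\Omega-1|\le\delta e^{O(T)}$ and $|\E\nu-\E\nu'|\le\delta e^{O(T)}$. For $\delta=e^{-cT}$ with $c$ large, Lemma \ref{lem:two} applies with $\Delta\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
Let $B=\lambda O$ with $O$ orthogonal, let $C=\zeta$ be uniform on the circle $|\zeta|=r$, and let $\Sigma=\sigma^2I$. For $|u|>r$ we have $\E|u-\zeta|^{-2}=(|u|^2-r^2)^{-1}$. Since $B$ is normal, the expected pooled spectral density is
\[
\sigma^2\,\E\,(e^{i\theta}-\zeta-B)^{-1}(e^{i\theta}-\zeta-B)^{-*}
=\sigma^2\big[(1+\lambda^2-r^2)I-\lambda(e^{-i\theta}O+e^{i\theta}O^\top)\big]^{-1}.
\]
This does not change when $\sigma^2$, $\lambda$ and $1+\lambda^2-r^2$ are all multiplied by $t$. Start from $(\sigma^2,\lambda,r)=(1,\frac12,\frac1{10})$ and take $t=1+c/T$ with $c$ small. All three parameters move by $O(c/T)$. So $\E\mu=\E\mu'$ and $|\E\nu-\E\nu'|\lesssim c/T$.

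For (i), take $O=\diag(-1,1,\dots,1)$. For (ii), let $O$ rotate two coordinates by $\pi/3$ and fix the others. Then $A+A^\top\succeq(\lambda-2r)I\succeq I/4$. In both cases $O$ has two distinct eigenvalues, so Lemma \ref{lem:two} applies with $\Delta\gtrsim1/T$.
\end{proof}

\end{document}
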